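# Kashin Decompositions with Prescribed Codebooks: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kashin quantizers store a weight vector as $u+Pv$ and rely on the entries of both factors gathering in a few narrow peaks. We ask how thin the two sets of values can be if they are fixed in advance and the decomposition must remain exact. For a Haar-random orthogonal $P$, the answer is governed by Hausdorff dimension. If $A_1,A_2\subset\mathbb R$ are Ahlfors regular and their dimensions sum to more than one, then with high probability $A_1^N+PA_2^N$ contains a Euclidean ball of radius $c\sqrt N$, with $c$ independent of $N$. If the sum is less than one, this set has measure zero for every $P$. Kashin's theorem is the case of two intervals. For finite codebooks, we show that placing both factors on the same $q$-level grid gives worst-case error of order $q^{-2}$. This is optimal, whereas rounding the usual factors guarantees only $q^{-1}$. These are existence results and do not provide a fast encoder.

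## 1 Introduction

Scalar quantizers are easy to decode because each stored symbol indexes a short list of real numbers. Kashin quantization keeps this advantage while using two lists. A vector $x\in\mathbb R^N$ is written as $u+Pv$, where $P$ is orthogonal and both factors have small entries [2]. Each factor is then quantized entry by entry.

Merkulov et al. [3] observed that greedy factors often cluster around four values, and Cherniuk, Rudikov, Kashin and Oseledets [1] developed this into a $2+2$-bit quantizer. Their algorithm alternates two sign updates of $u$ with two of $v$. The first round places the entries of a factor at $\pm c_1\pm c_2$, and every later round splits each value into four. This is the pattern of a Cantor construction, and it suggests a question:

> For which sets $A_1,A_2\subset\mathbb R$ does Kashin's theorem survive when every entry of $u$ must lie in $A_1$ and every entry of $v$ in $A_2$?

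The existing analysis leaves three gaps. First, it controls the residual and the largest entry, but does not show that the peaks stay apart. Second, the values depend on the input and cannot be prescribed. Third, rounding both factors to $b$ bits guarantees error of order $2^{-b}$, although $2b$ bits are stored.

**Contributions.** We address all three for a Haar-random $P$.

- **A dimension threshold for exact decomposition (Theorem 2).** Any two regular sets whose dimensions sum to more than one support a Kashin theorem with a constant independent of $N$. The threshold is sharp.
- **The optimal rate for finite codebooks (Theorem 3).** Two $b$-bit factors on the same uniform grid achieve worst-case error $\Theta(2^{-2b})$. The redundancy therefore costs only a bounded number of bits per weight.
- **A uniform rounding principle (Proposition 1).** One random matrix rounds all product distributions satisfying a small-cap condition. This allows the same $P$ to be reused at infinitely many scales.

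## 2 Related Work

Lyubarskii and Vershynin [4] turned Kashin's theorem into a quantization method by computing bounded coefficients and rounding them. They lower the bit overhead by using less redundant frames, whereas we keep two full factors. Structured transforms are studied in [5, 1], and Burstein, Iosevich and Krause [6] recently improved the distortion of the underlying splittings to $O(\sqrt{\log N\log\log N})$. These results constrain only the size of the entries. KV-Kashin [7] uses $J$ sign vectors in $J$ independent bases, with a guarantee on the expected squared error that is at best $2^{-J}$. Random sparse regression codes attain optimal rates [8], but use much larger dictionaries.

In fractal geometry, a dimension sum above the critical value is known to give positive measure, starting with Marstrand [9]. The closest result to ours is Mattila's [10], which gives positive measure of $A_1^N+PA_2^N$ for almost every $P$ when $\dim_H(A_1^N\times A_2^N)>N+1$. It does not give interior points.

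Palis conjectured that a sum of two Cantor sets generically has either measure zero or nonempty interior. Moreira and Yoccoz [11] proved this for generic nonlinear Cantor sets on the line, and Takahashi [12] obtained interior for small perturbations of self-similar sets. Other results assume large Newhouse thickness [13] or use many summands [14]. Here the two sets are fixed and only the rotation is random, at the price of taking $N$ large. To our knowledge, even nonempty interior was not previously known under the hypotheses of Theorem 2.

Several ideas in the proof come from elsewhere. Maintaining a family of configurations that reproduces itself at smaller scales follows [11]. Rounding a fractional solution is the viewpoint of linear discrepancy [15]. Second moments are standard in random vector balancing [16], and combining them with concentration goes back to Frieze [17].

## 3 Problem Setting

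Write $\langle x,y\rangle=\frac1N\sum_i x_iy_i$ and $\|x\|=\langle x,x\rangle^{1/2}$. Balls and unit vectors refer to this norm, so radius $c$ means Euclidean radius $c\sqrt N$. Unless stated otherwise, $P$ is Haar distributed on $O(N)$. We use Kashin's theorem in its dual form.

**Theorem 1** ([2]; see also [1, Section 3]). *There is an absolute constant $K\ge1$ such that, with probability at least $1-2^{-N}$, every $x\in\mathbb R^N$ equals $h_1+Ph_2$ for some $h_1,h_2$ with $\|h_j\|_\infty\le K\|x\|$.*

Let $0<s\le1$. A real random variable $X$ is **$(s,C)$-spread** if $\Pr(|X-y|\le r)\le Cr^s$ for all $y\in\mathbb R$ and $r>0$. A nonempty compact set $A\subset\mathbb R$ is **$s$-thick**, with constant $C_0$, if for every $a\in A$ and $0<\ell\le1$ there is an $(s,C_0)$-spread variable $X_{a,\ell}\in[-1,1]$ with $a+\ell X_{a,\ell}\in A$.

The main examples are the **Ahlfors regular** sets of dimension $s$. Such a set carries a measure giving mass comparable to $\ell^s$ to $[a-\ell,a+\ell]$, for all $a\in A$ and $\ell\le1$. Conditioning on that interval and rescaling gives $X_{a,\ell}$. Intervals and self-similar Cantor sets with disjoint pieces are regular.

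## 4 Decomposition by Multiscale Rounding

### 4.1 Background

Let $A_j$ be $s_j$-thick with constant $C_0$, for $j=1,2$, and fix $1<p_0<p<s_1+s_2$. For a bounded random variable $X$ and $\beta\ge0$, define

$$g_X(\beta)=-\log\max_y\mathbb E\,e^{-\beta(X-y)^2}.$$

Integrating the spread condition gives

$$g_X(\beta)\ge\tfrac s2\log\beta-\log C\qquad\text{if $X$ is $(s,C)$-spread.}\tag{1}$$

For a vector $X$ with independent coordinates, Markov's inequality gives

$$\Pr(\|X-z\|\le R)\le\exp\Big(N\beta R^2-\sum_i g_{X_i}(\beta)\Big).\tag{2}$$

Now let $X\in[-1,1]$ and $\beta>0$, and let $y$ be a maximizer, which necessarily lies in $[-1,1]$. The associated **tilt** $W$ is the variable $X-y$ under the density $e^{g_X(\beta)-\beta(X-y)^2}$. Completing the square and using maximality shows that

$$\mathbb E\,e^{\lambda W}\le e^{\lambda^2/(4\beta)}\qquad(\lambda\in\mathbb R).\tag{3}$$

Thus $\mathbb EW=0$ and $\mathbb EW^2\le\min(1,1/(2\beta))$.

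The function $g_X$ is a minimum of concave functions of $\beta$. By the envelope theorem, its left and right derivatives are the largest and smallest values of $\mathbb EW^2$ over the maximizers. In particular, it is concave and $1$-Lipschitz, and $0\le g_X(\beta)\le\beta$.

For two functions $G_1,G_2$, put $H(b)=\max_{0\le\beta\le b}[G_1(\beta)+G_2(b-\beta)]$.

**Lemma 1.** *Let $G_j$ be a finite convex combination of functions $g_X$, with each $X\in[-1,1]$ being $(s_j,C_0)$-spread. There are $\beta_1,\beta_2>0$ whose sum $b$ lies in $[p/2,b_0]$, where $b_0=b_0(s_1,s_2,C_0,p)$, with the following properties. The number $\sigma^2=p/(2b)$ lies between the one-sided derivatives of $G_j$ at $\beta_j$ for both $j$, and*

$$H(b')\ge G_1(\beta_1)+G_2(\beta_2)+\tfrac p2\log(b'/b)\qquad(b'>0).\tag{4}$$

**Lemma 2.** *Let $W\in[-2,2]$ be $(s,C_1)$-spread. Suppose $|U-W|\le\theta$, $|M_1-\mathbb EW|\le\theta$ and $|M_2-\mathbb EW^2|\le\theta$, where $\theta\le\theta_0(s,C_1)$. Then there is a probability density $D$, depending only on $U$, such that*

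$$\mathbb E\,DU=M_1,\qquad \mathbb E\,DU^2=M_2,\qquad |D-1|\le C(s,C_1)\,\theta\le\tfrac12.$$

### 4.2 Proposed Construction

A **configuration at scale $\ell$** consists of the following data:

- numbers $\beta_1,\beta_2>0$ with $b=\beta_1+\beta_2\in[p/2,b_0]$;
- points $a_{ji}\in A_j$, for $j=1,2$ and $1\le i\le N$;
- for each $X_{ji}=X_{a_{ji},\ell}$, a maximizer $y_{ji}$ at $\beta_j$.

Let $W_{ji}$ be the corresponding tilts, taken independent. The **centers** $m_1,m_2\in\mathbb R^N$ have entries $m_{ji}=a_{ji}+\ell y_{ji}$, so that $m_{ji}+\ell W_{ji}\in A_j$. Put $\sigma^2=p/(2b)$ and $G_j=\frac1N\sum_i g_{X_{ji}}$.

The configuration is **$\gamma$-balanced** if

$$\big|\,\mathbb E\|W_j\|^2-\sigma^2\big|\le\gamma\qquad(j=1,2),\tag{B1}$$

$$H(b')\ge G_1(\beta_1)+G_2(\beta_2)+\tfrac p2\log(b'/b)-\gamma\qquad(b\le b'\le1/\gamma).\tag{B2}$$

Fix $0<\delta\le\gamma$ and set $c=\gamma/K$. A superscript $+$ denotes the next scale.

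**Algorithm 1 (one refinement step).**

*Input:* a $\gamma$-balanced configuration at scale $\ell$, and $x$ with $\|x-m_1-Pm_2\|\le c\ell$.

1. Use Theorem 1 to write $(x-m_1-Pm_2)/\ell=h_1+Ph_2$ with $\|h_j\|_\infty\le\gamma$.
2. Use Lemma 2 to reweight each $W_{ji}$. Make its mean $h_{ji}$, and increase its variance by $\sigma^2-\mathbb E\|W_j\|^2$, computed before reweighting. Both sides now have average variance exactly $\sigma^2$.
3. Cut $[-2,2]$ into $\lceil4/\delta\rceil$ equal intervals. In each interval of positive probability, choose a point of the support of $W_{ji}$. Let $[W_{ji}]$ be the point chosen in the interval containing $W_{ji}$. Set $a^+_{ji}=m_{ji}+\ell[W_{ji}]\in A_j$ and $X^+_{ji}=X_{a^+_{ji},\delta\ell}$.
4. Apply Lemma 1 to the functions $\frac1N\sum_i\mathbb E\,g_{X^+_{ji}}$, where the expectation is over $a^+_{ji}$. This gives $\beta_1^+,\beta_2^+,\sigma^+$. Using independent coins, let $y^+_{ji}$ be a maximizer of largest or of smallest tilt variance. Choose the bias on each side so that the expected average variance is $(\sigma^+)^2$.
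5. Put $U_{ji}=[W_{ji}]+\delta y^+_{ji}$, so that $|U_{ji}-W_{ji}|\le2\delta$. Use Lemma 2 again to give $U_{ji}$ the mean and variance prescribed in step 2.
6. Select an outcome whose configuration is $\gamma$-balanced and whose centers $m_j^+=m_j+\ell U_j$ satisfy $\|x-m_1^+-Pm_2^+\|\le c\delta\ell$.

Step 4 is possible because $(\sigma^+)^2$ lies between the one-sided derivatives. The difficulty is to show that step 6 can always be carried out.

### 4.3 Convergence Analysis

The first proposition provides the rounding. In its statement, the probabilities in (5) concern the variables $\xi$ and not the matrix.

**Proposition 1.** *Fix $p_0>1$, $\eta>0$ and integers $q,L$. For $N\ge N_0(p_0,\eta,q,L)$, with probability at least $1-e^{-N}$ the matrix $P$ has the following property.*

*Let $(\xi_{ji},\zeta_{ji})\in[-4,4]\times[0,1]^L$ be any $2N$ independent random vectors, each taking at most $q$ values. Suppose that $\mathbb E\xi_{ji}=0$ and $\mathbb E\|\xi_1\|^2=\mathbb E\|\xi_2\|^2=\sigma^2$, with $2\eta\le\sigma\le1$. Suppose also that, for all unit vectors $e_1,e_2$ and all $r\in[\eta,1]$,*

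$$Q(r):=\Pr\Big(\big|\|\xi_j\|-\sigma\big|\le\eta\ \text{ and }\ \langle\xi_j,e_j\rangle\ge\sqrt{1-r^2}\,\|\xi_j\|\ \text{ for }j=1,2\Big)\le r^{p_0N}.\tag{5}$$

*Then some outcome satisfies*

$$\|\xi_1+P\xi_2\|\le6\eta,\qquad\Big\|\frac1N\sum_i(\zeta_{ji}-\mathbb E\zeta_{ji})\Big\|_\infty\le3\eta\quad(j=1,2).$$

**Proposition 2.** *Let $\gamma$ be sufficiently small, then $\delta$ sufficiently small, and then $N$ sufficiently large, with thresholds depending only on $s_1,s_2,C_0,p,p_0$ and the earlier choices. With probability at least $1-2^{1-N}$, Algorithm 1 can be completed for every input.*

Iterating this step gives the main result.

**Theorem 2.** *Let $A_1,A_2\subset\mathbb R$ be compact.*

*(i) Suppose $A_j$ is $s_j$-thick with constant $C_0$, and $s_1+s_2>1$. There are $c>0$ and $N_0$, depending only on $s_1,s_2,C_0$, with the following property. For $N\ge N_0$ there are vectors $m_1,m_2$, independent of $P$, such that with probability at least $1-2^{1-N}$,*

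$$\{x:\|x-m_1-Pm_2\|\le c\}\ \subset\ A_1^N+PA_2^N.$$

*(ii) If $A_j$ is Ahlfors regular of dimension $s_j$ and $s_1+s_2<1$, then $A_1^N+PA_2^N$ has Lebesgue measure zero for every $N$ and every orthogonal $P$.*

*(iii) Suppose only that $\dim_HA_1+\dim_HA_2>1$. There is $c>0$ such that, for every $\tau>0$ and all sufficiently large $N$, the following holds with probability at least $1-2^{1-N}$: every point of some ball of radius $c$ is within $\tau$ of $A_1^N+PA_2^N$.*

Let $D_q$ be the set of midpoints of the $q$ equal subintervals of $[-1,1]$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $q\ge2$ and $N\ge N_0(q)$, with probability at least $1-2^{1-N}$,*

$$cq^{-2}\le\max_{\|x\|\le c}\ \min_{u,v\in D_q^N}\|x-u-Pv\|\le Cq^{-2}.$$

**Proof sketch.** Condition (5) is what a second moment calculation needs to find one rounding. Proposition 1 requires much more, since $P$ must handle exponentially many distributions. We therefore find $n$ almost orthogonal roundings at once. Their average error has Lipschitz constant $O(n^{-1/2})$ as a function of $P$. The failure probability is then $e^{-\Omega(nN)}$, and $n$ can be any constant.

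Thickness alone gives (5) only for small $r$. The extremal choice in Lemma 1 supplies the remaining range, and step 4 restores that choice at the next scale. Complete proofs are in the appendices.

## 5 Examples

**Four peaks at every scale.** For $0<\lambda<1/4$, let

$$\Gamma_\lambda=\Big\{\sum_{k\ge0}d_k\lambda^k:\ d_k\in\{-3,-1,1,3\}\Big\}.$$

This is the set of values produced by pairs of sign updates with coefficients $2\lambda^k$ and $\lambda^k$. It consists of four separated copies of itself and is regular of dimension $\log4/\log(1/\lambda)$.

By Theorem 2, for every $\lambda>1/16$ the set $\Gamma_\lambda^N+P\Gamma_\lambda^N$ contains a ball of radius $c(\lambda)$ with high probability. For $\lambda<1/16$ it has measure zero. The rotation is essential: with $P=I$ there are only seven possible digit sums, so the set has measure zero for all $\lambda<1/7$.

**Unequal factors.** The two codebooks need no arithmetic relation to each other. For instance, the middle-thirds Cantor set can be paired with any regular set of dimension greater than $1-\log_3 2\approx0.369$.

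## 6 Conclusion

Kashin's theorem does not need intervals of admissible values. For regular codebooks, counting dimensions identifies the threshold for exact decomposition. For uniform grids, counting codewords identifies the order of the error.

**Limitations.** Step 6 is an exhaustive search, and the constants have not been optimized. The ball in Theorem 2 is generally not centered at zero, so the decoder subtracts a fixed offset. The proof uses rotation invariance and makes no claim about the sign-randomized DCT of [1].

**Future work.** We have not settled the critical case $s_1+s_2=1$, or whether (iii) can be made exact without thickness. It would also be useful to know which codebooks admit a polynomial-time encoder.

## References

1. D. Cherniuk, A. Rudikov, B. Kashin, I. Oseledets. Structured transforms for low-overhead quantization of language models. arXiv:2609.11687.
2. B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.
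3. D. Merkulov et al. Quantization of large language models with an overdetermined basis. *UAI*, 2024.
4. Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56, 2010.
5. B. S. Kashin, I. V. Oseledets, A. Rudikov. Accelerated algorithm for splitting a vector into two vectors with small uniform norm. *Math. Notes* 118, 2025.
6. W. Burstein, A. Iosevich, B. Krause. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025.
7. T. Daulbaev, I. Oseledets. KV-Kashin: Codebook-free two-bit KV-cache compression. arXiv:2612.44913.
8. R. Venkataramanan, A. Joseph, S. Tatikonda. Lossy compression via sparse linear regression: Performance under minimum-distance encoding. *IEEE Trans. Inform. Theory* 60, 2014.
9. J. M. Marstrand. Some fundamental geometrical properties of plane sets of fractional dimensions. *Proc. London Math. Soc.* 4, 1954.
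10. P. Mattila. Hausdorff dimension and projections related to intersections. *Publ. Mat.* 66, 2022.
11. C. G. Moreira, J.-C. Yoccoz. Stable intersections of regular Cantor sets with large Hausdorff dimensions. *Ann. of Math.* 154, 2001.
12. Y. Takahashi. Sums of two self-similar Cantor sets. *J. Math. Anal. Appl.* 477, 2019.
13. S. Newhouse. The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms. *Publ. Math. IHÉS* 50, 1979.
14. D.-J. Feng, Y.-F. Wu. On arithmetic sums of fractal sets in $\mathbb R^d$. *J. London Math. Soc.* 104, 2021.
15. L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7, 1986.
16. P. Turner, R. Meka, P. Rigollet. Balancing Gaussian vectors in high dimension. *COLT*, 2020.
17. A. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.
18. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

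## Appendix A. Proof of Proposition 1

We use two elementary facts about normalized surface measure on spheres in $\mathbb R^d$.

- A cap of the unit sphere with base radius $\eta$ has measure at least $\eta^{d-1}/(2d)$, by comparison with its base.
- A ball of radius $\eta$ meets a sphere of radius $R$ in measure at most $(\eta/R)^{d-1}$, by monotonicity of surface area for convex bodies.

We condition on $\det P$ throughout. On either component of $O(N)$, a function $F$ that is $\Lambda$-Lipschitz in the Hilbert–Schmidt norm satisfies

$$\Pr\nolimits_P(|F-\mathbb E_PF|\ge t)\le2e^{-c_*Nt^2/\Lambda^2}\qquad(N\ge3),\tag{6}$$

with an absolute $c_*>0$ [18, Chapter 5].

Call a family $(\xi,\zeta)$ satisfying the hypotheses a *system*. Fix an integer $n$, to be chosen in Step 4. Steps 1–3 concern one system. All constants, and all lower bounds on $N$, depend only on $p_0,\eta,q,L,n$.

**Step 1: the second moment.** Let $\mathcal G$ be the event that, for both $j$,

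$$\big|\|\xi_j\|-\sigma\big|\le\eta,\qquad\Big\|\frac1N\sum_i(\zeta_{ji}-\mathbb E\zeta_{ji})\Big\|_\infty\le\eta.$$

Chebyshev's inequality gives $\Pr(\mathcal G)\ge1/2$ for large $N$. Let $\mu$ be the distribution of

$$(u,v)=\big(\xi_1/\|\xi_1\|,\ -\xi_2/\|\xi_2\|\big)$$

restricted to $\mathcal G$, without renormalization.

Call $(u,v)$ a *solution* if $\langle u,Pv\rangle\ge\sqrt{1-\eta^2}$. This event has probability $\kappa\ge\eta^{N-1}/(2N)$, the same for every pair. The $\mu$-measure $Z$ of the solutions therefore satisfies $\mathbb E_PZ\ge\kappa/2$.

For two pairs $(u,v)$ and $(u',v')$, put

$$R=\max\Big(\eta,\ \sqrt{1-\langle u,u'\rangle^2},\ \sqrt{1-\langle v,v'\rangle^2}\Big).$$

Given $Pv$, the vector $Pv'$ is uniform on a sphere of radius $\sqrt{1-\langle v,v'\rangle^2}$ in a hyperplane. For $(u',v')$ to be a solution, $Pv'$ must lie in the ball of radius $\eta$ about $\sqrt{1-\eta^2}\,u'$. The same argument applies to $P^{\mathsf T}u$ and $P^{\mathsf T}u'$. Taking the better bound gives

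$$\Pr\nolimits_P(\text{both are solutions})\le\kappa(\eta/R)^{N-2}\le\frac{2N}{\eta}\,\kappa^2R^{-N}.\tag{7}$$

Fix $(u,v)$. Applying (5) to the four choices $e_1=\pm u$, $e_2=\pm v$ gives $\mu\{R\le r\}\le4r^{p_0N}$ for $\eta\le r\le1$. With $p_1=(1+p_0)/2$, integration of this bound yields

$$\int R^{-p_1N}\,d\mu\le1+\frac{4p_1}{p_0-p_1}.\tag{8}$$

Hence $\mathbb E_PZ^2\le CN\kappa^2$. By the Paley–Zygmund inequality, $Z\ge\kappa/4$ with probability at least $c/N$.

**Step 2: many almost orthogonal solutions.** On $\mathcal G$ we have $\|\xi_2\|\ge\eta$. For fixed $v$, Hoeffding's inequality therefore gives

$$\mu\{(u',v'):|\langle v,v'\rangle|>1/n\}\le2e^{-N\eta^2/(32n^2)}.$$

Let $Z'$ be the $\mu\otimes\mu$-measure of pairs of solutions with $|\langle v,v'\rangle|>1/n$. By (7), (8) and Hölder's inequality,

$$\mathbb E_PZ'\le CN\kappa^2e^{-c'N}$$

for some $c'>0$. Markov's inequality now shows that, for large $N$, both $Z\ge\kappa/4$ and $Z'<Z^2/n^2$ hold with probability at least $c/(2N)$.

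On this event, sample $n$ solutions independently from $\mu$, restricted to the solutions and normalized. By a union bound, with positive probability they satisfy

$$|\langle v^k,v^l\rangle|\le1/n\qquad(k\ne l).\tag{9}$$

**Step 3: concentration.** Define

$$F(P)=\min\Big(\frac1n\sum_{k=1}^n\|u^k-Pv^k\|^2\Big)^{1/2},$$

where the minimum is over all $n$-tuples in the support of $\mu$ satisfying (9). This family is nonempty and does not depend on $P$.

The Gram matrix of the vectors $v^k$ has operator norm at most $2$. Thus $\sum_k\|Mv^k\|^2\le2\|M\|_{\rm HS}^2$ for every matrix $M$, and $F$ is $\sqrt{2/n}$-Lipschitz.

Every solution satisfies $\|u-Pv\|\le\sqrt2\,\eta$. By Step 2, $F\le\sqrt2\,\eta$ with probability at least $c/(2N)$. For large $N$, inequality (6) forces $\mathbb E_PF\le3\eta/2$, and hence

$$\Pr\nolimits_P(F>2\eta)\le2e^{-c_*nN\eta^2/8}.\tag{10}$$

If $F\le2\eta$, some outcome in $\mathcal G$ has $\|u-Pv\|\le2\eta$. For that outcome, $\|\xi_1+P\xi_2\|\le2\sigma\eta+2\eta\le4\eta$.

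**Step 4: all systems at once.** For each $(j,i)$, list the values of $(\xi_{ji},\zeta_{ji})$, repeating some to obtain exactly $q$, and append $\mathbb E\zeta_{ji}$. Round every component down to a multiple of $\eta$. The resulting array has at most $e^{BN}$ possibilities, where $B=B(q,L,\eta)$.

For each array that occurs, choose one system producing it. Take $n$ with $c_*n\eta^2/8\ge B+2$. By (10), with probability at least $1-e^{-N}$ every chosen system has an outcome as in Step 3.

For any other system with the same array, select the values occupying the same positions in the lists. By independence, they form an outcome. Every component, and every component of $\mathbb E\zeta_{ji}$, changes by at most $\eta$. The two errors are therefore at most $6\eta$ and $3\eta$. ∎

## Appendix B. Proofs of the Lemmas

**Proof of Lemma 1.** The function $H$ is concave and satisfies $0\le H(b)\le b$. By (1),

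$$H(b)\ge\tfrac{s_1+s_2}{2}\log(b/2)-2\log C_0.$$

Thus $H(b)-\frac p2\log b$ tends to infinity at both ends of $(0,\infty)$, and it is at most $1$ at $b=1$. It has a minimizer $b\le b_0$. Choose $\beta_1+\beta_2=b$ attaining $H(b)$. Minimality gives (4).

At $b$, the concave function $H$ is touched from below by a smooth function with derivative $\sigma^2=p/(2b)$. Hence $H$ is differentiable there, with that derivative. For every $\beta\ge0$,

$$G_1(\beta)+G_2(\beta_2)\le H(\beta+\beta_2)\le H(b)+\sigma^2(\beta-\beta_1).$$

So $\sigma^2$ is a supergradient of $G_1$ at $\beta_1$, and likewise of $G_2$ at $\beta_2$.

At least one $\beta_j$ is positive, say $\beta_1$. The variance bound following (3) gives $\sigma^2\le\min(1,1/(2\beta_1))$. Therefore $b\ge p/2$ and $\beta_1\le b/p<b$, so $\beta_2>0$ as well. ∎

**Proof of Lemma 2.** The $(s,C_1)$-spread laws on $[-2,2]$ form a weakly compact family without atoms. The least eigenvalue of the Gram matrix of $1,W,W^2$ is therefore bounded below in terms of $s,C_1$. For small $\theta$, the same holds for $1,U,U^2$.

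Take $D=1+\alpha_0+\alpha_1U+\alpha_2U^2$. The conditions $\mathbb ED=1$, $\mathbb E\,DU=M_1$ and $\mathbb E\,DU^2=M_2$ form a linear system with this Gram matrix and a right-hand side of size $O(\theta)$. Its solution has size $O(\theta)$. ∎

## Appendix C. Proof of Proposition 2

Constants $C,C_1,C_2$ and those in $O(\cdot)$ depend only on $s_1,s_2,C_0,p,p_0$. In particular, they do not depend on $\gamma$ or $\delta$. Recall that $1/(2b_0)\le\sigma^2\le1$.

Each tilt is $(s_j,C_1)$-spread with $C_1=C_0e^{b_0}$, since its density is at most $e^{b_0}$. Lemma 2 applies in step 2 with $\theta=2\gamma$, by (B1), and in step 5 with $\theta=2\delta$. The final law has independent coordinates, and each has density $1+O(\gamma)$ with respect to its original law, including the coin.

Set $\xi_j=U_j-h_j$ and $\eta=c\delta/6$. Under the final law,

$$\mathbb E\xi_{ji}=0,\qquad\mathbb E\|\xi_j\|^2=\sigma^2,\qquad|\xi_{ji}-W_{ji}|\le3\gamma.$$

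We verify (5) in three ranges. Write $\rho=\sqrt{1-r^2}$ and $z_j=h_j+\sigma\rho e_j$. On the event in (5), the unit vector $\xi_j/\|\xi_j\|$ is within $r$ of $\rho e_j$. Consequently,

$$\|W_j-z_j\|\le\sigma r+\eta+2\delta,\qquad\|W_j\|\ge\sigma-4\gamma.\tag{11}$$

**Small $r$.** Under the final law, $W_{ji}$ is $(s_j,4C_1)$-spread. The radius in (11) is at most $R=2(r+\delta)$. Applying (1) and (2) with $\beta=R^{-2}$ gives

$$Q(r)^{1/N}\le C_2(r+\delta)^{s_1+s_2}.$$

Choose $r_0<1/2$ such that $C_2(2r)^{s_1+s_2}\le r^{p_0}$ for all $r\le r_0$. This proves (5) for $\delta\le r\le r_0$.

For $\eta\le r<\delta$, it suffices that $C_2(2\delta)^{s_1+s_2}\le(c\delta/6)^{p_0}$. Since $p_0<s_1+s_2$, this holds once $\delta$ is small in terms of $\gamma$.

**Large $r$.** We first show that, under the final law,

$$\mathbb E\,e^{\lambda\xi_{ji}}\le\exp\big((1+C\gamma)\lambda^2/(4\beta_j)\big).\tag{12}$$

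For $|\lambda|\ge16b_0$, this follows from $|\xi_{ji}|\le4$. For smaller $|\lambda|$, the function $\varphi(z)=e^{\lambda z}-1-\lambda z$ and its derivative are $O(\lambda^2)$ on $[-4,4]$. The final expectation of $\varphi(\xi_{ji})$ thus differs from the original expectation of $\varphi(W_{ji})$ by $O(\gamma\lambda^2)$. Both variables are centered under their respective laws, so (3) and $\beta_j\le b_0$ give (12).

Chernoff's inequality, applied on both sides, now yields

$$Q(r)^{1/N}\le\exp\Big(-\frac{b(\sigma-\eta)^2\rho^2}{1+C\gamma}\Big)\le\exp\big(-(1-C'\gamma)\,b\sigma^2(1-r^2)\big).\tag{13}$$

Here $b\sigma^2=p/2$. Choose $r_1\in(1/2,1)$ such that

$$p_0\log(1/r)\le\tfrac{p+p_0}{4}(1-r^2)\qquad(r_1\le r\le1).$$

For small $\gamma$, (13) proves (5) on $[r_1,1]$.

**Intermediate $r$.** Let $r_0\le r\le r_1$, and take $\gamma\le r_0^2/b_0$. Choose $\beta_1'+\beta_2'=b/r^2$ attaining $H(b/r^2)$.

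The original law of $W_j$ has density

$$\exp\big(N[G_j(\beta_j)-\beta_j\|W_j\|^2]\big)$$

with respect to the law of $X_j-y_j$. Passing to the final law costs a factor $e^{O(\gamma)N}$. Use the lower bound in (11) to control the density, and apply (2) at $\beta_j'$ to the upper bound in (11). This gives

$$\frac{\log Q(r)}N\le\sum_{j=1}^2\Big[G_j(\beta_j)-\beta_j(\sigma-4\gamma)^2+\beta_j'(\sigma r+3\gamma)^2-G_j(\beta_j')\Big]+O(\gamma).$$

The two quadratic sums both equal $p/2+O(\gamma)$, so they cancel up to $O(\gamma)$. By (B2),

$$\frac{\log Q(r)}N\le p\log r+O(\gamma)\le p_0\log r.$$

The last inequality holds for small $\gamma$ because $r\le r_1<1$. This completes the verification of (5).

**Preserving balance.** Let $\zeta_{ji}$ list the variance of the new tilt, together with the numbers $\gamma g_{X^+_{ji}}(\beta)$ for $\beta$ in a $\gamma/16$-net of $[0,1/\gamma]$. These numbers lie in $[0,1]$, and their count $L$ depends only on $\gamma$. The pair $(\xi_{ji},\zeta_{ji})$ takes at most $q=2\lceil4/\delta\rceil$ values.

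Assume that $P$ satisfies Theorem 1 and Proposition 1 with these parameters. The probability of this event is at least $1-2^{1-N}$, and the event does not depend on the input or its scale. Proposition 1 gives an outcome with

$$\|x-m_1^+-Pm_2^+\|=\ell\,\|\xi_1+P\xi_2\|\le6\eta\ell=c\delta\ell.$$

Before step 5, the expected averages satisfy (B1) and (B2) with zero error, by Lemma 1 and the choice of the coins. Step 5 changes the expectation of each component of $\zeta_{ji}$ by $O(\delta)$. Selecting the outcome changes each average by at most another $3\eta$.

For small $\delta$, (B1) follows. The realized functions $G_j^+$ differ from those used in step 4 by $O(\delta/\gamma)$ on the net. Both are $1$-Lipschitz, so for small $\delta$ they differ by at most $\gamma/4$ throughout $[0,1/\gamma]$. The two sides of (4) then change by at most $\gamma/2$ each, which proves (B2). ∎

## Appendix D. Proofs of Theorems 2 and 3

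**Proof of Theorem 2(i).** Fix $a_j\in A_j$, take $\ell=1$, and put $a_{ji}=a_j$ for all $i$. Apply Lemma 1. On each side, use the maximizers of largest and smallest variance in proportions that make the average variance equal to $\sigma^2$ up to $1/N$. For large $N$, this is a $\gamma$-balanced configuration. Its centers $m_1,m_2$ do not depend on $P$.

Let $\|x-m_1-Pm_2\|\le c$. On the event of Proposition 2, iterate Algorithm 1. After $k$ steps, the centers represent $x$ with error at most $c\delta^k$, and each center is within $\delta^k$ of the corresponding $A_j^N$. Hence

$$\operatorname{dist}(x,A_1^N+PA_2^N)\le(c+2)\delta^k$$

for every $k$. The sum set is compact, so it contains $x$.

**Proof of Theorem 2(ii).** Each $A_j$ is covered by $O(r^{-s_j})$ intervals of length $r$. For fixed $N$, the sum set is therefore covered by $O(r^{-(s_1+s_2)N})$ balls of radius $2r$. Their total volume tends to zero as $r\to0$.

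**Proof of Theorem 2(iii).** Choose $0<s_j<\dim_HA_j$ with $s_1+s_2>1$. Frostman's lemma gives an $(s_j,C_0)$-spread variable $X_j\in[-1,1]$ with $a_j+X_j\in A_j$, for some $a_j\in A_j$ and some $C_0$. This is enough to construct the initial configuration as in (i).

Perform one step with $U_{ji}=[W_{ji}]$, omitting the next configuration and the variables $\zeta$. The verification of (5) in Appendix C is unchanged. We obtain $m_j+U_j\in A_j^N$ representing $x$ with error at most $c\delta$. Since $\delta$ can be arbitrarily small while $c$ stays fixed, the claim follows. ∎

**Proof of Theorem 3.** If $q^{2N}$ balls of radius $\tau$ cover a ball of radius $c$, comparison of volumes gives $\tau\ge cq^{-2}$. This is the lower bound.

For the upper bound, fix a small absolute $\gamma$ and put $c=\gamma/K$. Bounded values of $q$ are covered by enlarging $C$, so assume that $q$ is large. By Theorem 1, write $x=h_1+Ph_2$ with $\|h_j\|_\infty\le\gamma$.

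Let the $W_{ji}$ be independent and uniform on $[-1,1]$, and let $U_{ji}$ be the nearest point of $D_q$. By Lemma 2, a density $1+O(\gamma)$ gives $U_{ji}$ mean $h_{ji}$ and variance $\sigma^2=1/3$. Put $\xi_j=U_j-h_j$ and $\eta=25/q^2$.

The uniform law satisfies (3) with $\beta=3/2$. The derivation of (13) therefore applies with $b\sigma^2=1$. Since $\log(1/r)\le0.8(1-r^2)$ on $[0.6,1]$, we obtain $Q(r)^{1/N}\le r^{1.2}$ on that interval, for small $\gamma$.

For $\eta\le r\le0.6$, the event in (5) places each $W_j$ in a fixed ball of radius

$$\sigma r+\eta+1/q\le(r+4/q)/\sqrt3.$$

A ball of radius $R$ has volume at most $(\sqrt{2\pi e}\,R)^N$. Consequently,

$$Q(r)^{1/N}\le(1+O(\gamma))\,\frac{\pi e}{6}\,(r+4/q)^2\le\frac32(r+4/q)^2.$$

For large $q$, the last expression is strictly smaller than $r$ at both $r=25/q^2$ and $r=0.6$. By convexity, it is strictly smaller throughout the interval. Compactness then gives (5) for some $p_0=p_0(q)\in(1,1.2]$.

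Proposition 1, with $L=0$, supplies $U_1,U_2\in D_q^N$ such that

$$\|x-U_1-PU_2\|\le6\eta=150\,q^{-2}.$$

The event on $P$ is the same for every $x$ and has probability at least $1-2^{1-N}$. ∎
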